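\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1:}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1. }}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{The Sharp Tolerance for Subspace-Sparse Recovery with Corrupted Data via Constrained $\ell_1$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Points near a union of low-dimensional subspaces can be classified and clustered by writing each one as a sparse combination of the others. We study $\ell_1$-minimization with a tolerance $\tau$ on the residual, when the subspaces and points are deterministic and every point in $\R^n$ carries $\mathcal N(0,\sigma^2I/n)$ noise. Elhamifar, Soltanolkotabi and Sastry proved that, for small noise, the coefficients on the wrong subspaces are small. We determine when they are zero. For inradius $r\le1/\sqrt2$, incoherence $\mu$ and gap $\Delta=r-\mu>0$, the worst-case threshold in high dimension is exactly
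\[
\tau_*^2=\sigma^2+\frac{\sigma^2(\sigma^2+2\Delta^2)}{(\sigma^2+2r\Delta)^2}.
\]
The guarantee is nonasymptotic and allows noise stronger than the signal. Its requirement on $n$ is necessary up to a constant factor. For smaller $n$, we find the order of the threshold and prove a bound on the wrong coefficients below it, which is tight up to a constant for large dictionaries. The proof of the sharp threshold rests on a geometric inequality showing that a subspace represented by just two points is the worst case.
\end{abstract}

\begin{IEEEkeywords}
Union of subspaces, noisy dictionary, constrained $\ell_1$-minimization, inradius, incoherence, exact recovery, sharp threshold.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} collections of high-dimensional signals, including face images and motion trajectories, split into classes that each lie near a subspace of low dimension. Sparse representation makes use of this structure without estimating the subspaces. A point is expressed through a few other points, and the selected points indicate its class. This is the principle behind sparse representation classification \cite{Wright} and sparse subspace clustering \cite{EV}.

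Such methods need the representation to be subspace-sparse, that is, supported on points from the correct subspace. For clean data, $\ell_1$-minimization has this property when the incoherence $\mu$ between subspaces is below the inradius $r$ of the data \cite{EV,SC,YV}, and a necessary and sufficient null-space condition is available \cite{Kaba}. With noise, both the point $y$ and the dictionary $Y\in\R^{n\times N}$ are perturbed. Most of the theory for this case treats the Lasso,
\begin{equation}\label{eq:lasso}
\min_c\ \lambda\|c\|_1+\tfrac12\|y-Yc\|_2^2 .
\end{equation}
Soltanolkotabi, Elhamifar and Cand\`es \cite{SEC} analyze it for points drawn uniformly from each subspace. Wang and Xu \cite{WX} allow deterministic points, with either bounded or random noise. Later work refines the conditions for bounded noise \cite{CJW,TV} and covers compressed data \cite{WWS}. For Gaussian noise of level $\sigma$, the theorem of \cite{WX} requires $\sigma(1+\sigma)\sqrt{\log N/n}\lesssim r(r-\mu)$.

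The constrained program
\begin{equation}\label{eq:P}
\min_c\ \|c\|_1\quad\text{s.t.}\quad\|y-Yc\|_2\le\tau
\end{equation}
was studied by Elhamifar, Soltanolkotabi and Sastry \cite{ESS}, for deterministic points and Gaussian noise. Their main theorem takes noise of norm $\varepsilon<r-\mu$ and one particular tolerance. It bounds both the reconstruction error from the correct subspace and the $\ell_1$-norm of the wrong coefficients by multiples of $\varepsilon$, which grow with the size of the problem. All of these guarantees for noisy data are sufficient conditions. They do not tell how small $\tau$ can be before wrong points are selected, or how much weight those points then receive.

\medskip\noindent\textbf{Paper Contributions.} We answer both questions for \eqref{eq:P} in the model of \cite{ESS}. First, we find in closed form the worst-case tolerance above which all wrong coefficients vanish in high dimension, and we show that it cannot be lowered. Second, we prove this under a condition on the dimension that is optimal up to a constant. For $\sigma\ge1$ the condition is $\sigma^2\sqrt{\log N/n}\lesssim r-\mu$, which gains a factor $1/r$ over \cite{WX}. Third, we replace the bound of \cite{ESS} on the wrong coefficients by one that holds for all tolerances above the noise floor and has the optimal order. We also show that the range of penalties stated in the random-noise theorem of \cite{WX} is too wide.

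We use two known ideas. Certifying the solution by the residual of the problem restricted to the correct subspace is the method of \cite{SC,WX}. Also, noise in a dictionary acts as a ridge penalty \cite{Bishop}, a bias noted for subspace clustering in \cite{SEC}. Our optimality conditions are therefore perturbations of those of the elastic net, for which You, Li, Robinson and Vidal \cite{You} gave sufficient conditions in terms of the inradius on clean data. We add a sharp comparison of the residual with that of a two-point configuration, and a continuation argument that keeps the comparison valid down to the optimal dimension.

\medskip\noindent\textbf{Paper Organization.} Section \ref{sec:results} gives the model, states the theorems and compares them with earlier work. Section \ref{sec:theory} proves them, and Section \ref{sec:concl} concludes. The lemmas are proved in the appendices.

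\section{Problem Formulation and Main Results}\label{sec:results}
We write $\|\cdot\|$ for the Euclidean norm. The columns $x_1,\dots,x_N$ of $X$ are fixed unit vectors in a union of subspaces of $\R^n$. Fix one of these subspaces, $\cS_i$, and a unit vector $x\in\cS_i$. We observe
\[
y=x+z,\qquad Y=X+Z,
\]
where $z$ and $Z$ have independent $\mathcal N(0,\sigma^2/n)$ entries and $\sigma>0$. Columns of $Y$ and $Z$ are denoted by $y_j$ and $z_j$, and the index $0$ refers to $x,y,z$. We split $X=[X_i\ X_{-i}]$, where $X_i$ holds the $N_i$ points of $\cS_i$, and we split $Y$, $Z$ and a solution $c^*$ of \eqref{eq:P} in the same way. Let $P$ be the orthogonal projection onto $\cS_i$, and let $Q=I-P$.

\begin{definition}[exact subspace-sparse recovery]
Recovery is exact at the tolerance $\tau$ if \eqref{eq:P} is feasible and every solution has $c_i^*\ne0$ and $c_{-i}^*=0$. In that case $\|y-Y_ic_i^*\|=\tau$.
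\end{definition}

\begin{definition}[inradius and incoherence \cite{ESS}]
The inradius $r$ is the radius of the largest ball of $\cS_i$ inside the convex hull of the columns of $X_i$ and their negatives. The incoherence $\mu$ is the largest value of $\|Px_k\|$ over the columns $x_k$ of $X_{-i}$.
\end{definition}

We assume throughout that $\Delta\triangleq r-\mu>0$. In the guarantees, $r$ may be replaced by a lower bound and $\mu$ by an upper bound. For a failure probability $p\in(0,1)$, set
\begin{equation}
\alpha\triangleq\sqrt{\frac{8\log(6(N+1)^2/p)}{n}},\qquad \eta\triangleq\alpha\sigma(3+\sigma).
\end{equation}
The threshold is defined by
\begin{equation}\label{eq:thr}
T_*\triangleq\frac{\sigma^2(\sigma^2+2\Delta^2)}{(\sigma^2+2r\Delta)^2}\in(0,1),\qquad \tau_*\triangleq\sqrt{\sigma^2+T_*}.
\end{equation}
Our main result is the following.

\begin{theorem}[Sharp Tolerance]\label{thm:main}
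Let $r\le1/\sqrt2$ and $0<\delta<1$, and assume that
\begin{equation}\label{eq:dim}
\eta\le2^{-20}\delta^4\min\{\Delta,\ \sigma(\sigma+\Delta)\}.
\end{equation}
With probability at least $1-p$, recovery is exact at every tolerance $\tau<\|y\|$ such that
\begin{equation}\label{eq:range}
\tau^2\ge(1+\delta)\,\tau_*^2\qquad\text{or}\qquad \|y\|^2-\tau^2\le(1-\delta)(1-T_*).
\end{equation}
\end{theorem}

Since $\|y\|^2$ is close to $1+\sigma^2$, both conditions in \eqref{eq:range} describe the same threshold. The first is suited to weak noise. The second is suited to strong noise and always gives a nonempty interval. The dimension of $\cS_i$ does not enter. The assumption $r\le1/\sqrt2$ is automatic when $\dim\cS_i\ge4\log(2N_i)$, because $2N_i$ caps of measure at most $e^{-r^2\dim\cS_i/2}$ cover the unit sphere of $\cS_i$.

\begin{example}
For $\sigma\ll\Delta$ we have $\tau_*\approx\sigma\sqrt{1+1/(2r^2)}$, so the incoherence costs nothing to first order. For $\Delta\ll\sigma\ll\sqrt{r\Delta}$ the threshold is quadratic in the noise, $\tau_*\approx\sigma^2/(2r\Delta)$. For $\sigma\gg\sqrt{r\Delta}$, the energy $\|y\|^2-\tau^2$ that can safely be explained is $1-T_*\approx2(r^2-\mu^2)/\sigma^2$. The last two regimes lie outside the hypotheses of \cite{ESS}.
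\end{example}

The next theorem needs neither \eqref{eq:dim} nor an upper bound on $r$.

\begin{theorem}[Recovery in General Dimension]\label{thm:gen}
Write $s\triangleq\varepsilon(1+1/r)$.

\noindent 1) Let the noise be arbitrary, with $\|z_j\|\le\varepsilon$ and $\|Pz_j\|\le\varepsilon_0<\Delta/2$ for $0\le j\le N$. For every $\tau>s$, every solution of \eqref{eq:P} satisfies
\begin{equation}\label{eq:leak}
\|c_{-i}^*\|_1\le\frac{s^2}{4(\Delta-2\varepsilon_0)\sqrt{\tau^2-s^2}},\qquad
\|y-Y_ic_i^*\|\le\tau+s+r\|c_{-i}^*\|_1 .
\end{equation}
2) Let the noise be Gaussian, with $\alpha<1$ and $\varepsilon=\sigma\sqrt{1+\alpha}$. With probability at least $1-p$, recovery is exact at every $\tau$ with
\begin{equation}\label{eq:genrange}
\Big(1+\frac1r\Big)\Big(\varepsilon+\frac{\sigma^2+2\eta}{\Delta}\Big)<\tau<\|y\|.
\end{equation}
\end{theorem}

\begin{remark}
The main theorem of \cite{ESS} uses $\tau=\gamma\varepsilon$ with $\gamma\ge2(1+L/r)$ and $L=\sqrt{8\log(nN_i)}>2$, so that $\tau\ge Ls$. Its bound on $\|c_{-i}^*\|_1$ is at least $3\tau/(2\Delta)$, and the hypothesis of that bound forces $\varepsilon\le\Delta/4$. In this situation \eqref{eq:leak}, with $\varepsilon_0=\varepsilon$, gives at most $\tau/(\sqrt3L^2\Delta)$. This is smaller by a factor of more than $20\log(nN_i)$. If $\mu+\sigma+8\alpha\le r$, the left side of \eqref{eq:genrange} is at most $2s$, and the same program returns $c_{-i}^*=0$.
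\end{remark}

We turn to converses. A configuration is a choice of the subspaces, $X$ and $x$. For fixed $r,\mu,\sigma,\delta$, condition \eqref{eq:dim} holds when $N=n$, $p=1/n$ and $n$ is large. Hence the next theorem shows that $\tau_*$ is the exact worst-case threshold.

\begin{theorem}[Failure Below the Threshold]\label{thm:sharp}
Fix $0<\mu<r\le1/\sqrt2$, $\sigma>0$ and $\tau\in(\sigma,\tau_*)$. There are configurations with $N=n$, inradius $r$ and incoherence $\mu$ such that, with probability tending to one as $n\to\infty$, \eqref{eq:P} is feasible and every solution satisfies
\[
\|c_{-i}^*\|_1\ge\frac1\mu\Big(1-\sqrt{(\tau^2-\sigma^2)/T_*}\Big)-o(1).
\]
\end{theorem}

For the second converse, let $\alpha_0\triangleq\sqrt{\log N/n}$ and $\eta_0\triangleq\alpha_0\sigma(1+\sigma)$. These have the same order as $\alpha$ and $\eta$ when $1/p$ is at most a fixed power of $N$.

\begin{theorem}[Optimality of the Rates]\label{thm:rates}
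There is an absolute constant $C_0$ with the following property. Let $0\le\mu<r\le1/\sqrt2$, $\sigma>0$ and $C_0\le\log N\le n/C_0$. Each statement below holds with probability at least $0.9$ for some configuration with inradius $r$ and incoherence $\mu$.

\noindent 1) For all $\tau$, exact recovery at $\tau$ implies
\begin{equation}\label{eq:nec}
\eta_0\le16\Delta,\qquad
\|y\|^2-\tau^2\le\frac{48r\Delta}{\sigma^2+\eta_0},\qquad
\tau\ge\min\Big\{\frac14,\ \frac1{128r}\Big(\sigma+\frac{\sigma^2+\eta_0}\Delta\Big)\Big\}.
\end{equation}
Moreover, the conclusion of Theorem \ref{thm:main} with $\delta=1/2$ implies $\eta_0\le C_0\min\{\Delta,\sigma(\sigma+\Delta)\}$.

\noindent 2) Let $N\ge n^2$ and $\sigma\le\Delta$, and let $\tau$ be given in advance with
$4\sigma/r\le\tau\le2^{-7}\min\{1,\alpha_0\sigma/(r\Delta)\}$. Then \eqref{eq:P} is feasible and every solution has $\|c_{-i}^*\|_1\ge2^{-13}\sigma^2/(r^2\Delta\tau)$.
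\end{theorem}

Thus \eqref{eq:dim} is necessary up to its constant, and so is the lower limit in \eqref{eq:genrange} for tolerances below $1/4$. In the regime $\varepsilon\le\Delta/4$ of \cite{ESS}, with $N\ge n^2$ and $4\varepsilon/r\le\tau\le2^{-7}$, Theorems \ref{thm:gen} and \ref{thm:rates} determine the worst-case size of $\|c_{-i}^*\|_1$. It has order $\sigma^2/(r^2\Delta\tau)$ up to a tolerance of order $\alpha_0\sigma/(r\Delta)$, and it is zero beyond.

\begin{remark}
Wang and Xu \cite{WX} measure incoherence only along the projected residual of the restricted Lasso. Theorem \ref{thm:main} and part 2 of Theorem \ref{thm:gen} use the definition of $\mu$ only along that direction, at the penalty corresponding to $\tau$ (Appendix \ref{app:cert}). They therefore also apply when $\mu$ bounds this smaller quantity. For $r\asymp\Delta\asymp d^{-1/2}$ and $\sigma\ge1$, condition \eqref{eq:dim} allows $\sigma\asymp(n/(d\log N))^{1/4}$, whereas \cite{WX} allows $(n/(d^2\log N))^{1/4}$ for the Lasso. The former order was known, up to logarithms, for thresholding with uniformly random points \cite{HB}.
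\end{remark}

\begin{remark}
The random-noise theorem of \cite{WX} (Theorem 8 in the arXiv version) asserts success of \eqref{eq:lasso}, with probability $1-9/N$, for penalties down to order $\eta_0/\Delta$. This limit tends to zero as $n\to\infty$, which would leave no room for a threshold like \eqref{eq:thr}. That range is too wide. Take two lines at an angle of $60^\circ$ with ten copies of a unit vector on each, so that $r=1$ and $\mu=1/2$. Let $\sigma=1$ and $n\to\infty$, and represent one point by the others. The Gram matrix of the nine correct columns tends to $\mathbf 1\mathbf 1^\top+I$. A solution supported on them therefore has all nine coefficients tending to $(1-\lambda)/10$. The correlation of its residual with a wrong column tends to $(1+9\lambda)/20$, which violates optimality for every fixed $\lambda<1/11$.
\end{remark}

\section{Exact Subspace-Sparse Recovery Theory}\label{sec:theory}
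We follow the Lasso restricted to the correct subspace,
\[
a(\lambda)=\arg\min_a\ \lambda\|a\|_1+\tfrac12\|y-Y_ia\|^2,\qquad\lambda>0.
\]
The columns of $Y_i$ are almost surely in general position, in which case the minimizer is unique for all $\lambda>0$ \cite{Tib}. It is locally bounded in $\lambda$, and limits of minimizers are minimizers, so $a(\lambda)$ is continuous. It is zero for large $\lambda$. Dropping the argument $\lambda$, we write
\begin{equation}\label{eq:notation}
\begin{gathered}
e=y-Y_ia,\quad v=x-X_ia,\quad t=\|v\|,\quad m=\|a\|_1,\quad q=\|a\|,\\
M=1+m,\quad T=t^2+\sigma^2q^2,\quad \xi=\eta M,\quad \nu=\lambda-\xi .
\end{gathered}
\end{equation}
Optimality means that $\|Y_i^\top e\|_\infty\le\lambda$ and that $\ip{y_j}{e}=\lambda\sgn a_j$ whenever $a_j\ne0$.

\subsection{Preliminary Lemmas}
By the definition of the inradius,
\begin{equation}\label{eq:inr}
\|X_i^\top w\|_\infty\ge r\|w\|\ \text{ for }w\in\cS_i,\qquad x=X_ia^0\ \text{ for some $a^0$ with }\|a^0\|_1\le1/r .
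\end{equation}
We also use the optimality conditions of \eqref{eq:P}. A nonzero solution $c$, with residual $e=y-Yc$, satisfies
\begin{equation}\label{eq:kkt}
\|e\|=\tau,\qquad \ip{y_j}{e}=\lambda\sgn c_j\ \text{ whenever }c_j\ne0,\qquad\text{where }\lambda=\|Y^\top e\|_\infty .
\end{equation}
These are the Karush--Kuhn--Tucker conditions if a strictly feasible point exists. Otherwise $c$ minimizes the residual, and they hold with $\lambda=0$.

\begin{lemma}\label{lem:noise}
Let $\alpha<1$. With probability at least $1-p$, for all $0\le j,k\le N$,
\begin{equation}\label{eq:event}
|\ip{x_j}{z_k}|\le\alpha\sigma,\qquad|\ip{Qx_j}{z_k}|\le\alpha\sigma,\qquad|\ip{z_j}{z_k}-\sigma^21_{j=k}|\le\alpha\sigma^2 .
\end{equation}
\end{lemma}

On this event, $\|z_k\|\le\sigma\sqrt{1+\alpha}$, and \eqref{eq:inr} gives $\|Pz_k\|\le\alpha\sigma/r$. Furthermore,
\begin{equation}\label{eq:gram}
|\ip{y_j}{y_k}-\ip{x_j}{x_k}-\sigma^21_{j=k}|\le\eta .
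\end{equation}
Consequently, for every $c\in\R^N$ and $j\ge1$,
\begin{align}
|\ip{y_j}{y-Yc}-\ip{x_j}{x-Xc}+\sigma^2c_j|&\le\eta(1+\|c\|_1),\label{eq:corr}\\
\big|\|y-Yc\|^2-\|x-Xc\|^2-\sigma^2(1+\|c\|^2)\big|&\le\eta(1+\|c\|_1)^2.\label{eq:res}
\end{align}
These bounds are uniform in $c$, so they apply to coefficients that depend on the noise.

\begin{lemma}\label{lem:cert}
Assume \eqref{eq:event}. If $\nu>\mu t$ at some $\lambda$, then every solution of \eqref{eq:P} with $\tau=\|e(\lambda)\|$ has $c_{-i}^*=0$.
\end{lemma}

The next two lemmas are geometric. The first extends \eqref{eq:inr} from the largest correlation to the two largest. The second limits cancellation in a sum whose weights are tied to correlations with a common direction.

\begin{lemma}\label{lem:two}
Let $r\le1/\sqrt2$ and let $u\in\cS_i$ be a unit vector. The two largest values of $\ip{x_j}{u}^2$ over the columns of $X_i$ sum to at least $2r^2$. If $N_i=1$, the second value is taken to be zero.
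\end{lemma}

\begin{lemma}\label{lem:cancel}
Let $u,w_1,\dots,w_k$ be unit vectors with $k\ge2$, let $a_1\ge\dots\ge a_k>0$, and let $\ell,\chi\ge0$. Assume that $\ip{w_j}{u}\ge h_j\triangleq\ell+\chi a_j$ for all $j$. If $0<H\le1$ and $H^2\le h_1^2+h_2^2$, then
$\|\sum_ja_jw_j\|\ge H\|a\|$.
\end{lemma}

\subsection{Main Results}
Define
\begin{equation}\label{eq:K}
K(r,\mu)\triangleq\frac{2r^2}{\sigma^2}-\frac{2\mu^2}{\sigma^2+2\Delta^2}
=\frac{2\Delta(r+\mu)\sigma^2+4r^2\Delta^2}{\sigma^2(\sigma^2+2\Delta^2)},\qquad\Delta=r-\mu .
\end{equation}
Since $2\Delta^2+2\Delta(r+\mu)=4r\Delta$, we have $T_*=1/(1+K(r,\mu))$. We first show that, up to the perturbation $\xi$, the condition of Lemma \ref{lem:cert} can fail only when $T\le T_*$.

\begin{theorem}[Two-Point Comparison]\label{thm:comp}
Assume \eqref{eq:event} and $r\le1/\sqrt2$. Suppose that, at some $\lambda$, we have $t>0$, $\nu\ge0$ and $0<r'\le r-2\xi/t$. Then
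\begin{equation}\label{eq:comp1}
1-T\ge2\nu m+\max\{(\nu m/t)^2,\ 2r'^2q^2\}.
\end{equation}
If in addition $\nu\le\mu't$ with $0\le\mu'<r'$, then
\begin{equation}\label{eq:comp2}
1-T\ge K(r',\mu')\,T .
\end{equation}
\end{theorem}

\begin{pf}
Order the columns of $X_i$ so that $|a_1|\ge|a_2|\ge\cdots$, with $a_2=0$ if $N_i=1$. Put $u=v/t$ and $h_j=(\nu+\sigma^2|a_j|)/t$. The optimality of $a$ and \eqref{eq:corr} give
\begin{equation}\label{eq:h}
|\ip{x_j}{u}|\le h_j+2\xi/t\ \text{ for all }j,\qquad \sgn(a_j)\ip{x_j}{u}\ge h_j\ \text{ if }a_j\ne0 .
\end{equation}
By Lemma \ref{lem:two} and the triangle inequality in $\R^2$,
\begin{equation}\label{eq:top}
\sqrt{h_1^2+h_2^2}\ge\sqrt2\,(r-2\xi/t)\ge\sqrt2\,r'.
\end{equation}
Lemma \ref{lem:cancel}, applied to the vectors $\sgn(a_j)x_j$ on the support of $a$, yields $\|X_ia\|\ge\sqrt2r'q$. If the support has fewer than two elements, this holds because $\sqrt2r'\le1$. From \eqref{eq:h} we also get $\ip{v}{X_ia}\ge\nu m+\sigma^2q^2$, and in particular $\|X_ia\|\ge\nu m/t$. Expanding $1=\|v+X_ia\|^2$ gives
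\begin{equation}\label{eq:expand}
1-T\ge2\nu m+\sigma^2q^2+\|X_ia\|^2,
\end{equation}
and \eqref{eq:comp1} follows.

For the second claim, all terms $t^2h_j^2-\nu^2$ are nonnegative, so \eqref{eq:top} gives
\[
\sigma^2(2\nu m+\sigma^2q^2)=\sum_j(t^2h_j^2-\nu^2)\ge2r'^2t^2-2\nu^2 .
\]
Inserting this and $\|X_ia\|^2\ge2r'^2q^2$ into \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:almost}
\sigma^2(1-T)\ge2r'^2T-2\nu^2\ge2r'^2T-2\mu'^2t^2 .
\end{equation}
Inequality \eqref{eq:top} also implies $\sqrt2r't\le\sqrt2\nu+\sigma^2q$, hence $\sigma^2q\ge\sqrt2(r'-\mu')t$. Therefore $t^2\le\sigma^2T/(\sigma^2+2(r'-\mu')^2)$. Substituting this into \eqref{eq:almost} proves \eqref{eq:comp2}.
\end{pf}

To use the comparison, we must keep $\xi/t$ small relative to $\Delta$. We do so by lowering $\lambda$ continuously.

\begin{pf}[Proof of Theorem \ref{thm:main}]
Condition \eqref{eq:dim} implies $\alpha<1$, and we work on the event \eqref{eq:event}. Put
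\[
\theta=\frac\delta{16},\quad r'=r-\theta\Delta,\quad\mu'=\mu+\theta\Delta,\quad K=K(r,\mu),\quad
\omega=\sigma\sqrt{\sigma^2+2\Delta^2},\quad B=\frac{2r\Delta}{\omega}.
\]
We have $r'\ge(1-\theta)r$, $\mu'\ge\theta r$, $r'+\mu'=r+\mu$ and $r'-\mu'=(1-2\theta)\Delta$. Together with $\sigma^2\le\omega$, formula \eqref{eq:K} then gives
\begin{equation}\label{eq:Kfacts}
K(r',\mu')\ge(1-6\theta)K,\qquad K\le2r^2/\sigma^2,\qquad K\le2B+B^2 .
\end{equation}
Since $\sigma(\sigma+\Delta)\le2\omega$, condition \eqref{eq:dim} gives
\begin{equation}\label{eq:eta}
\eta\le\tfrac18\theta^4\min\{\Delta,\omega\}.
\end{equation}
Consider the three conditions
\[
\text{(A)}\ \ \nu>\mu't,\qquad\text{(B)}\ \ 2\xi<\theta^2\Delta t,\qquad\text{(C)}\ \ 1-T<(1-7\theta)KT .
\]
They hold for large $\lambda$, where $a=0$, $t=T=1$ and $\xi=\eta$. Let $(\lambda_0,\infty)$ be the largest open half-line on which all three hold. By (A), $\lambda_0\ge\eta>0$. At $\lambda_0$ their non-strict versions hold, and at least one is an equality. We proceed as follows.
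\step{Step 1} We show that (A) and (B) are strict at $\lambda_0$, so that (C) is an equality.
\step{Step 2} We show that $\tau_0\triangleq\|e(\lambda_0)\|$ satisfies
\begin{equation}\label{eq:tau0}
\|y\|^2-\tau_0^2>(1-\delta)(1-T_*),\qquad\tau_0^2<(1+\delta)\tau_*^2 .
\end{equation}
\step{Step 3} We show that recovery is exact for $\tau_0<\tau<\|y\|$. By \eqref{eq:tau0}, this covers \eqref{eq:range}.

\step{Proof of step 1} All quantities are evaluated at $\lambda_0$. By (A) and (B), we have $t>0$ and $\nu\ge\theta rt$, and Theorem \ref{thm:comp} applies with $r'$. From \eqref{eq:comp1} and (C),
\begin{equation}\label{eq:mass}
2t\,\theta rm+(\theta rm)^2\le1-T\le KT .
\end{equation}
If (A) were an equality, \eqref{eq:comp2} and \eqref{eq:Kfacts} would give $1-T\ge(1-6\theta)KT$, contradicting (C).

Suppose that (B) is an equality. Then $t=2\eta M/(\theta^2\Delta)$, so \eqref{eq:eta} gives $t\le\theta^2M/4$ and $Bt\le\theta^2rM/2$. If $m\ge1$, then $Bt\le\theta^2rm$, and by \eqref{eq:Kfacts} and \eqref{eq:mass},
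\[
Kt^2\le2t(Bt)+(Bt)^2\le\theta(1-T)\le\theta KT .
\]
If $m<1$, then $t+Bt\le3\theta^2/2$. Since $1\le(1+K)T$, we get
\[
(1+K)t^2\le(t+Bt)^2\le\theta\le\theta(1+K)T .
\]
In both cases $t^2\le\theta T$, that is, $\sigma^2q^2\ge(1-\theta)T$. Now \eqref{eq:comp1} and \eqref{eq:Kfacts} give
\[
1-T\ge2r'^2q^2\ge(1-\theta)^3\frac{2r^2}{\sigma^2}T\ge(1-3\theta)KT,
\]
which again contradicts (C).

\step{Proof of step 2} Equality in (C) means that $T=1/(1+(1-7\theta)K)$. Hence
\begin{equation}\label{eq:Tclose}
T\le T_*/(1-7\theta),\qquad1-T\ge(1-7\theta)(1-T_*).
\end{equation}
By \eqref{eq:gram},
\[
\|y\|^2-\tau_0^2=2\ip{y}{Y_ia}-\|Y_ia\|^2\ge1-T-\eta(2m+m^2)\ge1-T-2\xi m .
\]
Conditions (B) and \eqref{eq:mass} give $2\xi m\le\theta^2rtm\le\theta(1-T)$. With \eqref{eq:Tclose}, this proves the first inequality in \eqref{eq:tau0}.

For the second, \eqref{eq:mass} and $K\le2r^2/\sigma^2$ give $\sigma^2m^2\le2T/\theta^2$. Thus $\sigma^2M^2\le4(\sigma^2+T)/\theta^2$. Let $E=\tau_0^2-\sigma^2-T$. If $\sigma\ge\Delta$, then $\omega\le2\sigma^2$, and \eqref{eq:res} and \eqref{eq:eta} yield
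\[
E\le\eta M^2\le\tfrac14\theta^4\sigma^2M^2\le\theta(\sigma^2+T).
\]
If $\sigma<\Delta$, then $\omega\le2\sigma\Delta$, and \eqref{eq:eta} with $\eta\ge3\alpha\sigma$ gives $\alpha\le\theta^4r/12$. We expand $\tau_0^2=\|v+(z-Z_ia)\|^2$ and use $v\in\cS_i$ and $\|Pz_k\|\le\alpha\sigma/r$ to get
\[
E\le\frac{2t\alpha\sigma M}r+\alpha\sigma^2M^2\le\frac{\theta^4}{12}(t^2+2\sigma^2M^2)\le\theta(\sigma^2+T).
\]
In both cases, \eqref{eq:Tclose} gives $\tau_0^2\le\frac{1+\theta}{1-7\theta}\tau_*^2<(1+16\theta)\tau_*^2$.

\step{Proof of step 3} By continuity, each $\tau\in(\tau_0,\|y\|)$ equals $\|e(\lambda)\|$ for some $\lambda>\lambda_0$. There (A) holds, so Lemma \ref{lem:cert} gives $c_{-i}^*=0$. The zero vector is infeasible, so $c_i^*\ne0$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:gen}]
In both parts, the vector $a^0$ of \eqref{eq:inr} satisfies $\|y-Y_ia^0\|\le s$. In part 2 this holds on the event \eqref{eq:event}, which we assume there.

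\step{Proof of part 1} Let $c^*$ be a solution, with $a=c_i^*$, $b=c_{-i}^*$ and residual $e$. We may assume $c^*\ne0$. Since $(a^0,0)$ is feasible, $\|c^*\|_1\le1/r$. The multiplier in \eqref{eq:kkt} satisfies, by \eqref{eq:inr},
\[
\lambda\ge\|Y_i^\top e\|_\infty\ge(r-\varepsilon_0)\|Pe\|-\varepsilon\|Qe\|.
\]
On the other hand, $QY_{-i}b=Q(z-Z_ia)-Qe$, so
\[
\lambda\|b\|_1=\ip{e}{Y_{-i}b}\le(\mu+\varepsilon_0)\|Pe\|\|b\|_1+\varepsilon(1+\|a\|_1)\|Qe\|-\|Qe\|^2 .
\]
Combining the two inequalities and using $\varepsilon(1+\|c^*\|_1)\le s$, we get
\[
0\le(\Delta-2\varepsilon_0)\|Pe\|\|b\|_1\le\|Qe\|(s-\|Qe\|)\le s^2/4 .
\]
Hence $\|Qe\|\le s$ and $\|Pe\|\ge\sqrt{\tau^2-s^2}$, which proves the first bound. The second follows from $\|Q(y-Y_ia)\|\le s$ and $\|P(y-Y_ia)\|\le\tau+(\mu+\varepsilon_0)\|b\|_1$.

\step{Proof of part 2} We return to the notation \eqref{eq:notation}. Comparing $a(\lambda)$ with $a^0$ gives $\lambda m+\frac12\|e\|^2\le\lambda/r+\frac12s^2$. Letting $\lambda\to0$ and using continuity, we see that every $\tau\in(s,\|y\|)$ equals $\|e(\lambda)\|$ for some $\lambda>0$. At that $\lambda$, the same comparison gives $m\le1/r$, and so $t\ge\tau-s$. By \eqref{eq:inr} and \eqref{eq:corr}, $rt\le\lambda+\sigma^2m+\xi$. Therefore, under \eqref{eq:genrange},
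\[
\nu-\mu t\ge\Delta t-\sigma^2m-2\xi\ge\Delta(\tau-s)-(\sigma^2+2\eta)(1+1/r)>0,
\]
and Lemma \ref{lem:cert} applies.
\end{pf}

\subsection{Converse Results}
Let $u_1,\dots,u_n$ be the standard basis. Both converses use
\begin{equation}\label{eq:ext}
\cS_i=\operatorname{span}(u_1,u_2),\qquad x=u_1,\qquad X_i=[x_1\ x_2],\qquad x_{1,2}=ru_1\pm\sqrt{1-r^2}\,u_2,
\end{equation}
together with unit vectors $x_3,\dots,x_N$ such that $Px_k=\mu u_1$, each spanning its own subspace. The symmetrized hull of $X_i$ is a rectangle with inradius $r$, and the incoherence is $\mu$. In this subsection, for a solution $c^*$ we write $a=c_i^*$, $b=c_{-i}^*$, $m=\|a\|_1$, $M=1+m$, $e=y-Yc^*$ and $v=x-Xc^*$, and $\lambda$ is as in \eqref{eq:kkt}. The coordinate $v_2$ is the negative of the second coordinate of $X_ia$. Hence
\begin{equation}\label{eq:extfacts}
\ip{v}{X_ia}\le r(a_1+a_2)v_1\le rm|v_1|,\qquad\|a\|^2\ge m^2/2 .
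\end{equation}

\begin{pf}[Proof of Theorem \ref{thm:sharp}]
Take $x_k=\mu u_1+\sqrt{1-\mu^2}\,u_k$ for $3\le k\le n$. Work on the event \eqref{eq:event} with $p=1/n$, so that $\eta\to0$. By \eqref{eq:res}, the vector with entries $1/(\mu(n-2))$ on $X_{-i}$ and zero on $X_i$ has residual $\sigma+o(1)$. Thus, for large $n$, the program is feasible and $\|c^*\|_1\le1/\mu$. Also $c^*\ne0$, since $\|y\|^2\to1+\sigma^2>\tau^2$.

Some column $k\ge3$ has a coefficient of size at most $1/(\mu(n-2))$. For it, \eqref{eq:corr} gives $\lambda\ge|\ip{y_k}{e}|\ge\mu|v_1|-o(1)$. From \eqref{eq:corr} and \eqref{eq:extfacts} we also have
\[
\lambda m=\ip{e}{Y_ia}\le\big(r|v_1|-\sigma^2m/2+o(1)\big)m .
\]
These two bounds give the first inequality below, which is trivial if $m=0$. The second follows from \eqref{eq:res}, with $W=\tau^2-\sigma^2$:
\[
\sigma^2m/2\le\Delta|v_1|+o(1),\qquad v_1^2+\sigma^2m^2/2\le W+o(1).
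\]
With $\omega=\sigma\sqrt{\sigma^2+2\Delta^2}$, they imply $m\le2\Delta\sqrt W/\omega+o(1)$. The second one and the Cauchy--Schwarz inequality give $|v_1|+\Delta m\le(\sigma^2+2\Delta^2)\sqrt W/\omega+o(1)$. Adding $\mu$ times the bound on $m$, we obtain
\[
|v_1|+rm\le(\sigma^2+2r\Delta)\sqrt W/\omega+o(1)=\sqrt{W/T_*}+o(1).
\]
The first coordinate of $x=v+Xc^*$ gives $1\le|v_1|+rm+\mu\|b\|_1$, and the claim follows.
\end{pf}

In lower dimension, wrong columns can also enter by fitting the noise. The next lemma supplies such columns. Let $R$ be the projection onto the last $n-3$ coordinates.

\begin{lemma}\label{lem:rand}
Under the hypotheses of Theorem \ref{thm:rates}, let $0<\rho\le1/2$ and $\kappa=\sqrt{\rho^2+\sigma^2}$. The vectors $x_3,\dots,x_N$ can be chosen so that the following hold with probability at least $0.9$.

\noindent(i) All noise vectors have norm at most $2\sigma$, and \eqref{eq:event} holds for $j,k\in\{0,1,2\}$ with $\alpha_0/300$ in place of $\alpha$.

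\noindent(ii) For every $a\in\R^2$, the vector $f=R(z-Z_ia)$ satisfies $\|f\|\ge\sigma(1+\|a\|_1)/2$ and $\|Y_{-i}^\top f\|_\infty\le8\kappa\alpha_0\|f\|$.

\noindent(iii) We have $\|Y_{-i}^\top e\|_\infty\ge\mu|\ip{u_1}{e}|+\frac12\kappa\alpha_0\|Re\|$ for all $e\in\operatorname{span}(y,y_1,y_2)$. If $N\ge n^2$, this holds for all $e\in\R^n$.
\end{lemma}

\begin{pf}[Proof of Theorem \ref{thm:rates}]
We work on the event of Lemma \ref{lem:rand}. By (i), $\|y\|^2>1/2$, and \eqref{eq:gram} and \eqref{eq:corr} hold for $y$ and $Y_i$ with $\eta_1=\eta_0/100$ in place of $\eta$.

\step{Proof of part 1} Take $\rho=1/2$, so that $\kappa\ge(1+\sigma)/3$. Consider a solution with $a\ne0$ and $b=0$. Then $Re=f$, $v_1=1-r(a_1+a_2)$ and $|\ip{u_1}{e}-v_1|\le\eta_1M$. By (ii) and (iii),
\[
\lambda\ge\mu|v_1|+(\eta_0/12-\eta_1)M>\eta_1M .
\]
By \eqref{eq:corr} and \eqref{eq:extfacts},
\[
\lambda m=\ip{e}{Y_ia}\le v_1(1-v_1)-\sigma^2m^2/2+\eta_1Mm .
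\]
It follows that $0<v_1<1$. Using $1-v_1\le rm$ and dividing by $m$, we get
\begin{equation}\label{eq:lowkey}
\Delta\ge\Delta v_1\ge\sigma^2m/2+\eta_0M/16 .
\end{equation}
Hence $\eta_0\le16\Delta$ and $m\le16\Delta/(\sigma^2+\eta_0)$. The second inequality in \eqref{eq:nec} follows from
\[
\|y\|^2-\tau^2\le2\ip{y}{Y_ia}\le2(r+\eta_1)m\le3rm .
\]
By \eqref{eq:lowkey}, $\tau\ge v_1-\eta_1M\ge v_1/2$, and by (ii), $\tau\ge\sigma m/2$. If $v_1\ge1/2$, then $\tau\ge1/4$. Otherwise $m\ge1/(2r)$, so $\tau$ is at least $\sigma/(4r)$ and, by \eqref{eq:lowkey}, at least $(\sigma^2+\eta_0)/(64r\Delta)$. This proves \eqref{eq:nec}.

Now suppose that the conclusion of Theorem \ref{thm:main} holds with $\delta=1/2$. We have $1-T_*\ge2r\Delta/(\sigma^2+2r\Delta)$. Applying \eqref{eq:nec} with $\|y\|^2-\tau^2=(1-T_*)/2$ gives $\eta_0\le16\Delta$ and $\eta_0\le48(\sigma^2+2r\Delta)$. This proves the claim if $\sigma^2\ge10^{-3}r\Delta$. Otherwise, $\tau_*\le2\sigma(\sigma+\Delta)/(r\Delta)<1/8$. Recovery is then exact at $\tau=2\tau_*<1/4$, and the last inequality in \eqref{eq:nec} gives $\eta_0\le512\,\sigma(\sigma+\Delta)$.

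\step{Proof of part 2} Take $\rho=64r\Delta\tau/(\alpha_0\sigma)$. The assumptions give $\sigma\le\rho\le1/2$, so $\rho\le\kappa\le2\rho$. Since $2\sigma(1+1/r)\le\tau$, the vector $(a^0,0)$ is feasible. Thus $\|c^*\|_1\le1/r$ and $\|v\|\le2\tau\le1/64$.

Suppose that $\|b\|_1<2^{-13}\sigma^2/(r^2\Delta\tau)$. In particular, $\|b\|_1\le1/(4r)$. The first two coordinates of $v$ give $r(a_1+a_2)\ge1/2$ and $|a_1-a_2|\le\sqrt2/64$. Hence $a_1,a_2>0$, and \eqref{eq:kkt} yields
\[
\lambda=\tfrac12\ip{y_1+y_2}{e}\le r|\ip{u_1}{e}|+2\sigma\tau\le\mu|\ip{u_1}{e}|+3\Delta\tau .
\]
On the other hand, $\ip{e}{f}=\|f\|^2-\ip{Y_{-i}b}{f}$, so (ii) gives
\[
\|Re\|\ge\|f\|-16\rho\alpha_0\|b\|_1\ge\frac\sigma{4r}-\frac\sigma{8r}=\frac\sigma{8r}.
\]
By (iii), $\lambda\ge\mu|\ip{u_1}{e}|+4\Delta\tau$, which is a contradiction.
\end{pf}

\section{Conclusions}\label{sec:concl}
For deterministic data with Gaussian noise, we identified the worst-case tolerance at which constrained $\ell_1$-minimization stops selecting points from the wrong subspaces. In high dimension it is given by \eqref{eq:thr}, and it is attained by a subspace represented by two points. We also found, up to constants, the dimension from which this formula is valid, the threshold in lower dimension, and the weight of the wrong coefficients below it for large dictionaries. The converses concern the program \eqref{eq:P} and do not exclude better algorithms. The factor $2^{-20}\delta^4$ in \eqref{eq:dim} has not been optimized, and the exact threshold for $r>1/\sqrt2$ remains open.

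\appendices
\section{Proof of Lemma \ref{lem:noise}}
Each of the $2(N+1)^2$ linear inequalities in \eqref{eq:event} fails with probability at most $2e^{-n\alpha^2/2}$. For $g\sim\mathcal N(0,\sigma^2I/n)$ and $\alpha<1$, the chi-square bounds of \cite{LM} give
\[
\Pr\big[\,|\|g\|^2-\sigma^2|>\alpha\sigma^2\big]\le2e^{-n\alpha^2/8}.
\]
Apply this to the $(N+1)^2$ vectors $z_j$ and $(z_j\pm z_k)/\sqrt2$, $j<k$. Polarization then gives the third inequality in \eqref{eq:event}. The total failure probability is at most $6(N+1)^2e^{-n\alpha^2/8}=p$.

\section{Proof of Lemma \ref{lem:cert}}\label{app:cert}
For a column $y_k$ of $Y_{-i}$, write
\[
\ip{y_k}{e}=\ip{x_k}{Pe}+\ip{Qx_k}{z-Z_ia}+\ip{z_k}{e}.
\]
In absolute value, the first term is at most $\mu\|Pe\|\le\mu(t+\alpha\sigma M/r)\le\mu t+\alpha\sigma M$. The second is at most $\alpha\sigma M$, and the third is at most $\alpha\sigma(1+\sigma)M$. Hence $\|Y_{-i}^\top e\|_\infty\le\mu t+\xi<\lambda$. Every feasible $c$ therefore satisfies
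\[
\lambda\|c\|_1\ge\ip{e}{Yc}\ge\ip{e}{y}-\tau^2=\ip{e}{Y_ia}=\lambda m,
\]
and the first inequality is strict if $c_{-i}\ne0$. Since $(a,0)$ is feasible, no such $c$ is optimal.

\section{Proof of Lemma \ref{lem:two}}
Reorder the columns and change their signs so that $\ip{x_j}{u}=\sin\phi_j$ with $\pi/2\ge\phi_1\ge\phi_2\ge\dots\ge0$. If $\phi_1+\phi_2\ge\pi/2$, then $\sin^2\phi_1+\sin^2\phi_2\ge1\ge2r^2$.

Otherwise, write $x_1=u\sin\phi_1+w\cos\phi_1$, with a unit vector $w\in\cS_i$ orthogonal to $u$. Put $\phi=(\phi_1+\phi_2)/2$, $\psi=(\phi_1-\phi_2)/2$ and $u'=u\cos\psi-w\sin\psi$. Then $\ip{x_1}{u'}=\sin\phi$. For $j\ge2$ we have $|\ip{x_j}{w}|\le\cos\phi_j$, so $|\ip{x_j}{u'}|\le\sin(\phi_j+\psi)\le\sin\phi$. By \eqref{eq:inr}, $r\le\sin\phi$. Since $\cos2\phi>0$,
\[
\sin^2\phi_1+\sin^2\phi_2=1-\cos2\phi\cos2\psi\ge2\sin^2\phi\ge2r^2 .
\]

\section{Proof of Lemma \ref{lem:cancel}}
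Shrinking $\ell$ and $\chi$ by a common factor, we may assume $h_1^2+h_2^2=H^2$. Rescaling $a$, and $\chi$ inversely, we may assume $\|a\|=H$. It suffices to find a unit vector $u'$ with $\ip{w_j}{u'}\ge a_j$ for all $j$, since then $\|\sum_ja_jw_j\|\ge\|a\|^2=H\|a\|$.

If $h_1\ge a_1$, then $h_j/a_j\ge h_1/a_1\ge1$, and $u'=u$ works. Assume now that $h_1<a_1$, and note that $a_1<1$. Let $\psi=\arcsin a_1-\arcsin h_1$. Obtain $u'$ by rotating $u$ toward $w_1$ through the angle $\psi$, stopping if $w_1$ is reached. The angle between $u$ and $w_j$ is at most $\pi/2-\arcsin h_j$. Hence $\ip{w_1}{u'}\ge a_1$, and for $j\ge2$ the angle between $u'$ and $w_j$ is at most $\pi/2-\arcsin h_j+\psi$. It remains to show that
\[
F(a_j)\ge\psi\ \text{ for }j\ge2,\qquad\text{where }F(\zeta)=\arcsin(\ell+\chi\zeta)-\arcsin\zeta .
\]
On $[0,a_1]$, the inequality $F'(\zeta)\le0$ is equivalent to $\chi^2+\ell^2+2\ell\chi\zeta\le1$. This holds because $\ell+\chi\le h_1/a_1<1$. So it is enough to treat $j=2$.

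Let $D=a_1^2-h_1^2$. Since $a_1^2+a_2^2\le h_1^2+h_2^2$, we have $D\le h_2^2-a_2^2$. The derivative of $\arcsin\sqrt\zeta$ is $G(\zeta)=1/(2\sqrt{\zeta(1-\zeta)})$. If $\zeta_1\ge\zeta_2>0$ and $\zeta_1+\zeta_2\le1$, then $G(\zeta_1)\le G(\zeta_2)$, because
\[
\zeta_1(1-\zeta_1)-\zeta_2(1-\zeta_2)=(\zeta_1-\zeta_2)(1-\zeta_1-\zeta_2)\ge0 .
\]
Therefore
\[
\psi=\int_0^DG(h_1^2+\zeta)\,d\zeta\le\int_0^DG(h_2^2-\zeta)\,d\zeta\le\arcsin h_2-\arcsin a_2=F(a_2).
\]

\section{Proof of Lemma \ref{lem:rand}}
Draw independent vectors $w_k\sim\mathcal N(0,R/n)$ for $3\le k\le N$. When all $\|w_k\|^2\le2$, define the unit vectors
\[
x_k=\mu u_1+\rho w_k+(-1)^k\sqrt{1-\mu^2-\rho^2\|w_k\|^2}\;u_3 .
\]
We show that, for large $C_0$, the bounds $\|w_k\|^2\le2$ and (i)--(iii) hold together with probability at least $0.9$ over the $w_k$ and the noise. By Fubini's theorem, some fixed choice of the $w_k$ then works. Put $g_k=\rho w_k+z_k$. These vectors are i.i.d.\ Gaussian and independent of $z_0,z_1,z_2$.

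The bounds on $\|w_k\|$ and $\|z_k\|$ follow from the chi-square bound and $\log N\le n/C_0$. Lemma \ref{lem:noise}, with two columns and $p=0.01$, gives \eqref{eq:event} for $j,k\le2$ with $9/\sqrt n\le\alpha_0/300$ in place of $\alpha$. This proves (i).

With probability at least $0.99$, we also have $\|(I-R)z_j\|\le9\sigma/\sqrt n$ for $j\le2$. As $n\ge C_0^2$, it follows that $|\ip{Rz_j}{Rz_k}-\sigma^21_{j=k}|\le\sigma^2/12$ for $j,k\le2$. With $M=1+\|a\|_1$, we get $\|f\|^2\ge\sigma^2M^2(1/3-1/12)=\sigma^2M^2/4$. Given $z_j$ with $j\le2$, the variable $\ip{y_k}{Rz_j}=\ip{g_k}{Rz_j}$ is centered Gaussian with standard deviation at most $2\kappa\sigma/\sqrt n$, for each $k\ge3$. All these variables are at most $4\kappa\alpha_0\sigma$ in absolute value, except with probability $6/N$. Then $\|Y_{-i}^\top f\|_\infty\le4\kappa\alpha_0\sigma M\le8\kappa\alpha_0\|f\|$, which proves (ii).

For (iii) we use the $\epsilon$-net theorem \cite{HW}, a known route to inclusions for random polytopes \cite{Nas}. It gives an absolute constant $C$ such that, for any distribution on $\R^d$ and $\epsilon\le1/2$, an i.i.d.\ sample of size at least $C(d/\epsilon)\log(d/\epsilon)$ meets every half-space of measure at least $\epsilon$, with probability at least $0.99$. Condition on $z_0,z_1,z_2$. Let $V=\R^n$ if $N\ge n^2$, and let $V=\operatorname{span}(y,y_1,y_2)$ otherwise. In both cases $\dim V\le\sqrt N$. For $e\in V$, the variance of $\ip{g_k}{e}$ is at least $\kappa^2\|Re\|^2/n$, so for large $N$,
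\[
\Pr\big[\ip{g_k}{e}\ge\tfrac12\kappa\alpha_0\|Re\|\big]\ge\Pr\big[\mathcal N(0,1)\ge\tfrac12\sqrt{\log N}\big]\ge N^{-1/4}.
\]
Apply the theorem with $\epsilon=N^{-1/4}$ to the projections of the $g_k$ onto $V$, separately for even and odd $k$. It needs $O(N^{3/4}\log N)$ samples, which are available. Thus, with probability at least $0.98$, for every $e\in V$ each parity class contains a $k$ with $\ip{g_k}{e}\ge\frac12\kappa\alpha_0\|Re\|$. Given $e$, change its sign so that $\ip{u_1}{e}\ge0$, and take such a $k$ with $(-1)^k\ip{u_3}{e}\ge0$. Then $\ip{y_k}{e}\ge\mu\ip{u_1}{e}+\ip{g_k}{e}$, which proves (iii).

\end{document}
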